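\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\ELdim}{ELdim}
\DeclareMathOperator{\RELdim}{RELdim}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\ntr}{ntr}
\DeclareMathOperator{\cost}{cost}
\def\calH{\mathcal{H}}
\def\calX{\mathcal{X}}
\def\calP{\mathcal{P}}
\def\calB{\mathcal{B}}
\def\F{\mathbb{F}}

\title{The Randomized Extended Littlestone's Dimension and\\
Optimal Rates for Learning with Mistakes and Abstentions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an online classifier that may abstain and must stay within a given budget of
mistakes. Zhang and Chaudhuri showed that their Extended Littlestone's dimension is the optimal
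number of mistakes plus abstentions among deterministic learners, and they bounded it when $l$
labels are corrupted.

We strengthen their results in two ways. First, we remove the restriction to deterministic
learners: we give a dimension that equals the randomized optimum for every hypothesis class and
every real budget, and we find the exact worst-case price of determinism. Second, we determine the
worst case of both dimensions over classes of size $n$, up to absolute constants, for all $n$, $l$
and budgets. For instance, with $l \geq 1$ and budget $l+1$, the earlier bound is $O(l\sqrt n)$,
the deterministic optimum is $\Theta(l+\sqrt{l\,n})$, and the randomized optimum is
$\Theta(l+\sqrt n)$. For Littlestone's dimension $d$ and budget $l+d$, both optima are
$\Theta(\binom{l+d}{d})$, and for fixed $d$ we obtain the optimal rate in $l$ at every budget.
\end{abstract}

\section{Introduction}

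When a wrong prediction costs far more than a referral to a specialist, it is natural to cap the
number of mistakes of a classifier and to ask how often it must then abstain. The online version of
this question originates in the KWIK model~\cite{LLWS11}, where the cap is zero. Sayedi,
Zadimoghaddam and Blum~\cite{SZB10} allowed $k$ mistakes, and showed that $(k+1)n^{1/(k+1)}$
abstentions suffice for a class of $n$ hypotheses. The main theorem of Zhang and
Chaudhuri~\cite{ZC16} identifies the best deterministic learner for each class $\calH$. Its
worst-case number of mistakes plus abstentions is the Extended Littlestone's dimension
$\ELdim(\calH,k)$.

This leaves two questions. The first is what a randomized learner can achieve. For such learners,
\cite{ZC16} proves only that certain budgets are too small for any finite guarantee. The later
characterization of randomized learning in~\cite{FHMM23} does not allow abstentions. The second is
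the true cost of corrupted labels. In the non-realizable case, \cite{ZC16} finds the smallest
feasible budget and gives upper bounds from that budget on, without matching lower bounds. We know
of no later improvement of these bounds for budgets close to the smallest one.

For the first question, we define the Randomized Extended Littlestone's dimension
$\RELdim(\calH,k)$, and prove that it is exactly the optimum over all learners
(Theorem~\ref{thm:opt}). The deterministic optimum exceeds it by a factor of at most $k+1$, and is
at most quadratically larger. Both statements are sharp (Theorems~\ref{thm:compare}
and~\ref{thm:sharp}).

For the second question, we give new algorithms and lower bounds (Theorems~\ref{thm:finite}
and~\ref{thm:infinite}). The table shows the worst-case number of mistakes plus abstentions with
$l$ corrupted labels and an integer budget $k$. In the first row $1\le j\le\lceil\log_2n\rceil$; in
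the others $l,d,j\ge1$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll|lll}
Class & Budget $k$ & Bound of~\cite{ZC16} & Deterministic optimum & Randomized optimum\\ \hline
size $n$ & $l+j-1$ & $O((l+j)n^{1/j})$ & $\Theta(l+(l+j)^{1-1/j}n^{1/j})$
 & $\Theta(l+(1+\frac{j^2}{\ln n})n^{1/j})$\\
$\Ldim=d$ & $l+d$ & $(k+1)e^{2k+2}$ & $\Theta(\binom{l+d}{d})$ & $\Theta(\binom{l+d}{d})$\\
$\Ldim=d$ & $l+d+j-1$ & $(k+1)e^{(2k+2)/j}$ & $\Theta_d(l^{1+(d-1)/j})$ & $\Theta_d(l+l^{d/j})$
\end{tabular}
\end{center}

Thus the earlier bounds can be improved even by deterministic learners. For finite classes,
randomization makes the cost of corruption additive. It also helps when $l=0$, where it improves
the bound of~\cite{SZB10} by a factor of up to $\Theta(\sqrt{\log n})$. One gap remains: when $d$
is not fixed and the budget exceeds $l+d$, our bounds match only up to a factor $O(1+d/j)$.

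\section{The Setting}
\label{sec:setting}

We use the randomized prediction model of~\cite{ZC16}. In round $t$ the learner sees
$x_t\in\calX$ and outputs a distribution $p_t=(p_{t,-},p_{t,+},p_{t,\bot})$ on $\{-1,+1,\bot\}$,
where $\bot$ stands for abstention. It then sees $y_t\in\{-1,+1\}$. An algorithm is a map from the
past labeled examples and $x_t$ to $p_t$. It is deterministic if every $p_t$ is a point mass.

\paragraph{Basic Notations.} A hypothesis class is a nonempty set of functions from $\calX$ to
$\{-1,+1\}$. We write $V[(x,y)]=\{h\in V:h(x)=y\}$, and $I(\cdot)$ for an indicator. Constants in
$O$, $\Omega$ and $\Theta$ are absolute unless a subscript shows a dependence.

\paragraph{Realizable and Non-realizable Cases.} A finite sequence of labeled examples, possibly
empty, is \emph{$\calH$-realizable} if some $h\in\calH$ agrees with all of it. Let $\calH^l$
consist of the functions that differ from a member of $\calH$ on at most $l$ points. A sequence has
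\emph{$l$-bias} if it is $\calH^l$-realizable. Results about arbitrary classes therefore cover the
non-realizable case too.

\paragraph{The Randomized $k$-SZB Model.} The \emph{mistake penalty} and the \emph{nontrivial
penalty} of an algorithm on a sequence $S$ are
\[ \mis(S)=\sum_t p_{t,-y_t},\qquad \ntr(S)=\sum_t(1-p_{t,y_t}). \]
For real $k$ and $m$, the algorithm achieves a \emph{$(k,m)$-SZB bound} on $\calH$ if
$\mis(S)\le k$ and $\ntr(S)\le m$ for every $\calH$-realizable $S$.

If predictions are sampled from $p_t$, the two penalties are the expected numbers of mistakes and
of nontrivial rounds (mistakes or abstentions). Conversely, the marginal predictions of a learner
with arbitrary internal randomness form an algorithm in our sense, with the same expectations on
each sequence. Our lower bounds thus apply to all randomized learners.

\section{Randomized Extended Littlestone's Dimension}
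\label{sec:dimension}

We recall the deterministic theory, and then define the new dimension and an algorithm that attains
it. All proofs are in the appendices.

\subsection{Background: Deterministic Learners}

A mistake tree for $\calH$ is a complete binary tree with examples at its internal nodes and labels
$-1,+1$ on the two edges below each, such that every branch is $\calH$-realizable. The supremum of
the depths of such trees is Littlestone's dimension $\Ldim(\calH)$. It is the optimal deterministic
mistake bound without abstentions~\cite{L88}. It is attained by the Standard Optimal Algorithm
(SOA), which keeps a class $V$ and predicts so that a mistake on $(x,y)$ implies that $V[(x,y)]$ is
empty or has smaller dimension than $V$.

The dimension $\ELdim$ is defined in~\cite{ZC16} through trees with a second kind of edge for
abstentions. We need only the following property.

\begin{theorem}[\cite{ZC16}]
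\label{thm:zc}
For every class $\calH$ and integer $k\ge0$, $\ELdim(\calH,k)$ is the least $m$ for which a
deterministic algorithm achieves a $(k,m)$-SZB bound on $\calH$. It is infinite if there is no such
$m$.
\end{theorem}

\subsection{Randomized Extended Littlestone's Dimension}

\paragraph{Doubly Weighted Trees.} The two penalties may be largest on different sequences, so we
give the adversary one system of weights for each. A \emph{doubly weighted tree} for $V$ is a pair
$(\mu,\nu)$ of finitely supported nonnegative measures on $V$-realizable sequences. Their total
masses are $|\mu|$ and $|\nu|$. A \emph{node} is a pair $v=(S,x)$ of a sequence and an example. Let
$\mu_y(v)$ and $\nu_y(v)$ be the masses of the sequences that begin with $S$ followed by $(x,y)$.
The same history may be followed by several different examples. Define
\[ \cost(\mu,\nu)=\sum_v\min\bigl\{\mu_-(v)+\nu_-(v),\ \ \mu_+(v)+\nu_+(v),\ \
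   \nu_-(v)+\nu_+(v)\bigr\}. \]
The three terms are the prices of predicting $+1$, predicting $-1$, and abstaining at $v$. Only
finitely many nodes contribute.

\begin{definition}[Randomized Extended Littlestone's Dimension]
For a class $V$ and a real number $k$,
\[ \RELdim(V,k)=\sup\bigl\{\cost(\mu,\nu)-k|\mu| :
   (\mu,\nu)\text{ is a doubly weighted tree for }V,\ |\nu|=1\bigr\}. \]
\end{definition}

As a function of $k$, this is convex, nonincreasing and lower semicontinuous. Measures on the empty
sequence show that it is nonnegative, and infinite for $k<0$. Our first lemma says that every
doubly weighted tree is an obstacle to learning.

\begin{lemma}
\label{lem:lower}
If some algorithm achieves a $(k,m)$-SZB bound on $V$, then $m\ge\RELdim(V,k)$.
\end{lemma}

\paragraph{An Optimal Randomized Algorithm.} Algorithm~\ref{alg:rsoa} treats its budget as a
divisible resource. It rates a prediction $p$ on an example $x$ by
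\[ \Phi(V,k,x,p)=\max_{y:\,V[(x,y)]\ne\emptyset}
   \Bigl(1-p_y+\RELdim\bigl(V[(x,y)],\,k-p_{-y}\bigr)\Bigr). \]
A minimizing $p$ exists by lower semicontinuity.

\begin{algorithm}[h]
\caption{RSOA.DK}
\label{alg:rsoa}
\begin{algorithmic}[1]
\STATE Input: a class $V$ and a real budget $k\ge0$.
\FOR{$t=1,2,\ldots$}
\STATE Given $x_t$, output a distribution $p_t$ that minimizes $\Phi(V,k,x_t,\cdot)$.
\STATE Given $y_t$, set $V\gets V[(x_t,y_t)]$ and $k\gets k-p_{t,-y_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Performance Guarantees of RSOA.DK]
\label{lem:upper}
If $m=\RELdim(V,k)$ is finite, then Algorithm~\ref{alg:rsoa} achieves a $(k,m)$-SZB bound on $V$.
\end{lemma}

The two lemmas together give the counterpart of Theorem~\ref{thm:zc} for unrestricted learners.

\begin{theorem}[Optimality of RSOA.DK]
\label{thm:opt}
Let $\calH$ be any class, let $k\ge0$ be real, and let $m=\RELdim(\calH,k)$.
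\begin{enumerate}[(a)]
\item If $m<\infty$, then RSOA.DK achieves a $(k,m)$-SZB bound on $\calH$.
\item No algorithm, randomized or deterministic, achieves a $(k,m')$-SZB bound on $\calH$ with
$m'<m$.
\end{enumerate}
\end{theorem}

\paragraph{Recursive Definition.} For every class $V$, finite or not, and every $k\ge0$,
\begin{equation}
\label{eq:rec}
\RELdim(V,k)=\sup_{x\in\calX}\ \min_p\ \Phi(V,k,x,p).
\end{equation}

\section{Properties of Randomized Extended Littlestone's Dimension}
\label{sec:properties}

We now quantify how much the optimal deterministic learner of~\cite{ZC16} can lose against RSOA.DK.

\subsection{The Price of Determinism}

\begin{theorem}[Relating $\ELdim$ to $\RELdim$]
\label{thm:compare}
Let $k\ge0$ and $m=\RELdim(\calH,k)$. Then $m\ge\Ldim(\calH)/2$. If $k$ is an integer, then also
\[ m\le\ELdim(\calH,k)\le(k+1)\,m \qquad\text{and}\qquad \ELdim(\calH,k)\le\max\{2m,2m^2\}. \]
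\end{theorem}

\subsection{Case Study: Union of Singletons}

\begin{theorem}
\label{thm:sharp}
Let $t>k\ge0$ be integers and $|\calX|=t$. Let $\calH$ consist of the functions that equal $-1$ on
at most $k+1$ points. Then $\ELdim(\calH,k)=t$ and $\RELdim(\calH,k)\le k+t/(k+1)$.
\end{theorem}

Letting $t\to\infty$ shows that the factor $k+1$ cannot be lowered for any $k$. Taking $t=(k+1)^2$
shows that a quadratic gap occurs.

\section{Non-Realizable Case}
\label{sec:nonrealizable}

Under $l$-bias, no finite worst-case guarantee is possible with a budget below $l$ for finite
classes, or below $l+d$ for classes of Littlestone's dimension $d$, even with
randomization~\cite{ZC16}. We write $s\ge0$ for the excess of the budget over this threshold, and
put $j=\lfloor s\rfloor+1$. The deterministic and randomized rates are
\[ D(n,l,s)=l+(l+j)^{1-1/j}\,n^{1/j},\qquad
   R(n,l,s)=l+(j-s)\,n^{1/j}+\Bigl(1+\frac{j^2}{\ln n}\Bigr)n^{1/(j+1)}. \]
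For integer $s$ we have $R(n,l,s)=\Theta(l+(1+j^2/\ln n)n^{1/j})$, since
$n^{1/j}\le e\,n^{1/(j+1)}$ whenever $j^2\ge\ln n$. Below, suprema range over all domains, and
statements about $\ELdim$ assume that $s$ is an integer.

\begin{theorem}[Finite Classes]
\label{thm:finite}
Let $n\ge2$ and $l\ge0$ be integers. For $0\le s<\lceil\log_2n\rceil$,
\[ \sup_{|\calH|\le n}\ELdim(\calH^l,l+s)=\Theta(D(n,l,s)),\qquad
   \sup_{|\calH|\le n}\RELdim(\calH^l,l+s)=\Theta(R(n,l,s)). \]
For all larger $s$, both suprema are $\Theta(l+\log n)$.
\end{theorem}

\begin{theorem}[Infinite Classes]
\label{thm:infinite}
Let $l,d\ge1$ be integers and $N=\binom{l+d}{d}$. There are absolute constants $c,C>0$ such that,
for $0\le s<\lceil\log_2N\rceil$,
\begin{align*}
\frac{c\,D(N,l+d,s)}{1+d/j}&\le\sup_{\Ldim(\calH)\le d}\ELdim(\calH^l,l+d+s)\le C\,D(N,l+d,s),\\
\frac{c\,R(N,l+d,s)}{1+d/j}&\le\sup_{\Ldim(\calH)\le d}\RELdim(\calH^l,l+d+s)\le C\,R(N,l+d,s).
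\end{align*}
For all larger $s$, both suprema are $\Theta(l+d)$. For $s=0$, both are $\Theta(N)$.
\end{theorem}

\begin{corollary}
\label{cor:fixed}
For integers $l,d,j\ge1$ and budget $l+d+j-1$, the two suprema in Theorem~\ref{thm:infinite} are
$\Theta_d(l^{1+(d-1)/j})$ and $\Theta_d(l+l^{d/j})$, respectively.
\end{corollary}

So for fixed $d\ge2$, a randomized learner reaches $O_d(l)$ nontrivial rounds with $d-1$ spare
mistakes, while a deterministic learner needs $\Omega_d(\log l)$ spare mistakes.

The exponential dependence on $l$ in the bound of~\cite{ZC16} comes from the last estimates in its
proof. For fixed $d$ and $j$, the counting inequality behind it gives order $l^{1+d/j}$ when solved
without loss. The deterministic optimum is smaller than this by a further factor $l^{1/j}$.

\subsection{Lower Bounds}

\subsubsection{Lower Bounds for Finite Hypothesis Classes}

The deterministic bound uses the classical Tur\'an system of disjoint cliques (see~\cite{S95}). The
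randomized bound uses unions of singletons.

\begin{lemma}
\label{lem:finitelb}
Let $n\ge2$ and $l\ge0$.
\begin{enumerate}[(a)]
\item For each integer $j\ge2$, some class with $|\calH|\le n$ satisfies
\[ \ELdim(\calH^l,l+j-1)\ge\tfrac1{4e}(l+j)^{1-1/j}n^{1/j}-(l+j). \]
\item For each real $s\ge0$ and integer $i>s$, some class with $|\calH|\le n$ satisfies
\[ \RELdim(\calH^l,l+s)\ge\tfrac1{4e}(i-s)\,n^{1/i}-i. \]
\end{enumerate}
\end{lemma}

\subsubsection{Lower Bounds for Infinite Hypothesis Classes}

When only Littlestone's dimension is bounded, the hard instances come from finite geometry. Let $q$
be a power of two. Let the domain consist of infinitely many copies of each affine subspace $E$ of
$\F_q^d$, including the empty one. The class $\calP_q$ has one hypothesis $h_z$ for each
$z\in\F_q^d$, with $h_z(E)=-1$ exactly when $z\in E$.

\begin{lemma}
\label{lem:infinitelb}
Let $l,d,i\ge1$ be integers. For every $q$ we have $\Ldim(\calP_q)=d$ and
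$\Ldim(\calP_q^l)\ge l+d$. Put
\[ N=\tbinom{l+d}{d},\qquad K=l+d+i-1,\qquad \rho_i=\bigl(\tfrac{i}{d+i}\bigr)^{1-1/i},\qquad
   c_0=1/20000. \]
\begin{enumerate}[(a)]
\item For some $q$, $\ \ELdim(\calP_q^l,K)\ge c_0\,\rho_i\,(K+1)^{1-1/i}N^{1/i}-4K$.
\item For each real $s\in[0,i)$ there is a $q$ with
$\RELdim(\calP_q^l,l+d+s)\ge c_0\,\rho_i\,(i-s)N^{1/i}-4K$.
\end{enumerate}
\end{lemma}

\subsection{Upper Bounds}

\subsubsection{Upper Bounds for Finite Hypothesis Classes}

Our algorithms work with $n$ arbitrary experts, each of which predicts $-1$ or $+1$ in every round.
Let $L_h$ be the number of mistakes of expert $h$ so far, and let $L^*=\min_hL_h$.

The deterministic algorithm compares weights with a fixed threshold, in the manner of
Winnow~\cite{L88}. Its parameters are a real $\beta\ge2$ and an integer $s\ge0$. Having made $M$
mistakes, it gives expert $h$ the weight $\beta^{M-L_h-s}$. It predicts a label $y$ if the experts
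predicting $-y$ have total weight less than $1$, and it abstains if neither label qualifies.

\begin{lemma}
\label{lem:winnow}
At all times, this algorithm has made $M\le L^*+s$ mistakes and at most $\beta M+2n\beta^{-s}$
abstentions.
\end{lemma}

Let $J=\lceil\log_2n\rceil$, and let $\calB$ be this algorithm with $\beta=2$ and $s=J$. It abstains
rarely, but its excess over $L^*$ may reach $J$. Algorithm~\ref{alg:guards} lowers the excess to
any real $s<J$ by sometimes withholding the prediction of $\calB$. It keeps one potential for each
level $i\in\{j,\ldots,J\}$. The abstentions requested by level $i$ save a mistake penalty of
$\min\{1,i-s\}$ by the time the counter $Q$ reaches $L^*+i$.

\begin{algorithm}[h]
\caption{Randomized prediction with excess $s<J$}
\label{alg:guards}
\begin{algorithmic}[1]
\STATE Set $Q=0$. For $i=j,\ldots,J$, set $\beta_i=6n^{1/i}$, $\tau_i=\min\{1,i-s\}$ and $G_i=0$.
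\FOR{$t=1,2,\ldots$}
\STATE Obtain the output $\hat y$ of $\calB$, which is run on all rounds.
\IF{$\hat y=\bot$}
\STATE Abstain.
\ELSE
\STATE For each $i$, let $W_i=\sum_h\beta_i^{Q-L_h}$, and let $U_i$ be the same sum over the experts
predicting $-\hat y$.
\STATE Set $\Delta_i=\ln\bigl(1+\frac{(\beta_i-1)U_i}{n+W_i}\bigr)$ and
$\epsilon=\sum_{i:\,G_i<i}\tau_i\Delta_i/i$.
\STATE Abstain with probability $\min\{1,\epsilon\}$, and otherwise predict $\hat y$.
\STATE If $y_t=-\hat y$ and $\epsilon<1$, set $Q\gets Q+1$ and $G_i\gets G_i+\Delta_i$ for all $i$.
\ENDIF
\STATE Update the counts $L_h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:guards}
Let $n\ge2$ and $0\le s<J$. On every sequence, Algorithm~\ref{alg:guards} satisfies
\[ \mis\le L^*+s,\qquad \ntr\le3(L^*+J)+2+12\sum_{i=j}^J\min\{1,i-s\}\,n^{1/i}. \]
\end{lemma}

Algorithm~\ref{alg:guards} needs neither the horizon nor a bound on $L^*$. A single algorithm
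therefore attains the rate $R(n,l,s)$ for all $l$ at once.

\subsubsection{Upper Bounds for Infinite Hypothesis Classes}

We reduce to experts by guessing which mistakes of SOA fall on corrupted labels. This is a form of
the conversion of~\cite{CFHW96}; see also~\cite{BPS09}.

\begin{lemma}
\label{lem:convert}
If $\Ldim(\calH)\le d$, then there are $\binom{l+d}{d}$ experts with the following property. On any
sequence on which some $h\in\calH$ errs at most $l$ times, one of the experts errs at most $l+d$
times.
\end{lemma}

\section{Related Work}

The closest work is that of Zhang and Chaudhuri~\cite{ZC16}, which builds on~\cite{LLWS11,SZB10}.
We take from it the model, the $l$-bias assumption, the design of an optimal algorithm around a
dimension, and the device of choosing a label by thresholding $p_{t,+}$. Filmus, Hanneke, Mehalel
and Moran~\cite{FHMM23} characterize randomized learning without abstentions by the average depth
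of shattered trees. Their trees correspond to taking $\mu=0$ and letting $\nu$ be a fair random
walk. The second measure in our definition enforces the separate mistake budget, and our proof of
optimality is by minimax duality. Balcan et al.~\cite{BBFLS26} give an analogue of $\ELdim$ for
deterministic verifiers with a budget on one type of error.

Neu and Zhivotovskiy~\cite{NZ20} charge $c<1/2$ for an abstention and obtain regret
$\ln n/(2(1-2c))$ against $n$ experts. Their learner abstains with probability proportional to the
weight of the minority, an idea that Algorithm~\ref{alg:guards} uses at many scales. This regret
bound is at least $\frac12\ln n$, so it does not address a smaller excess. Chase and
Mehalel~\cite{CM24} use exponential weights with a fixed threshold for apple tasting. In that
feedback model they also find that corruption costs deterministic learners multiplicatively and
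randomized learners additively. Another line of work studies abstention when adversarial examples
are injected into an i.i.d.\ stream~\cite{GHMS23,BEGNY26,M26}. There the learner is not charged for
abstaining on injected examples, so those trade-offs are not comparable with ours.

The adversary behind Lemma~\ref{lem:infinitelb} keeps a sum of binomial tails large. Such
potentials go back to Berlekamp's work on coding with feedback, and are standard in searching games
with lies~\cite{S92,EPY05} and in expert prediction~\cite{CFHW96}. The added difficulty here is
that the questions must form a class of Littlestone's dimension $d$. We handle it with the pairwise
independence of random hyperplanes.

\appendix

\section{Proofs from Section~\ref{sec:dimension}}

An algorithm assigns a distribution $p(v)$ to each node $v$. Grouping the penalties by node gives
\begin{equation}
\label{eq:pair}
\sum_S\bigl(\mu(S)\mis(S)+\nu(S)\ntr(S)\bigr)
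=\sum_v\bigl(p_+(\mu_-+\nu_-)+p_-(\mu_++\nu_+)+p_\bot(\nu_-+\nu_+)\bigr),
\end{equation}
where every quantity in the right-hand summand is evaluated at $v$. The distributions at different
nodes can be chosen freely. Hence the minimum of~\eqref{eq:pair} over algorithms is
$\cost(\mu,\nu)$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
If $|\nu|=1$, the left side of~\eqref{eq:pair} is at most $k|\mu|+m$ for the given algorithm. Thus
$\cost(\mu,\nu)-k|\mu|\le m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\textbf{Step 1: some algorithm achieves the bound.} Every doubly weighted tree for $V$ satisfies
\begin{equation}
\label{eq:hom}
\cost(\mu,\nu)\le k|\mu|+m|\nu|.
\end{equation}
For $\nu\neq0$ this follows by scaling. For $\nu=0$ the cost is zero, and $k\ge0$ because $m$ is
finite.

Fix a nonempty finite set $F$ of $V$-realizable sequences. Consider the game in which one player
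picks an algorithm, the other picks $(\mu,\nu)$ supported on $F$ with $|\mu|+|\nu|=1$, and the
first player pays
\[ \sum_{S\in F}\bigl(\mu(S)(\mis(S)-k)+\nu(S)(\ntr(S)-m)\bigr). \]
Only finitely many nodes matter, so both strategy sets are polytopes. The payment is affine in each
strategy. By~\eqref{eq:pair} and~\eqref{eq:hom}, against each $(\mu,\nu)$ some algorithm pays at
most zero. By the minimax theorem, one algorithm pays at most zero against all $(\mu,\nu)$. Taking
point masses shows that it has $\mis(S)\le k$ and $\ntr(S)\le m$ for all $S\in F$.

The set of all algorithms is a product of simplices, and is compact by Tychonoff's theorem. The two
constraints for a sequence $S$ define a closed subset. We have shown that any finitely many of
these subsets intersect, so all of them do.

\textbf{Step 2: RSOA.DK achieves the bound.} Fix $x$, and let $p$ be the output of the algorithm of
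Step~1 when $x$ is the first example. If $V[(x,y)]\neq\emptyset$, the continuation of that
algorithm after $(x,y)$ achieves a $(k-p_{-y},\,m-1+p_y)$-SZB bound on $V[(x,y)]$. By
Lemma~\ref{lem:lower}, $\Phi(V,k,x,p)\le m$. Hence, for all $V$, $k$ and $x$,
\begin{equation}
\label{eq:step}
\min_p\Phi(V,k,x,p)\le\RELdim(V,k).
\end{equation}
Now run Algorithm~\ref{alg:rsoa} on a realizable sequence. By~\eqref{eq:step}, the nontrivial
penalty so far plus $\RELdim$ of the current class and budget never increases. This sum starts at
$m$, and $\RELdim\ge0$, so the nontrivial penalty is at most $m$. The current dimension also stays
finite, so the current budget stays nonnegative. This bounds the mistake penalty by the initial
budget.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt} and Equation~\eqref{eq:rec}]
Part (a) is Lemma~\ref{lem:upper}, and part (b) is Lemma~\ref{lem:lower}. One direction
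of~\eqref{eq:rec} is~\eqref{eq:step}. For the other, suppose its right side is $m<\infty$. Playing
a minimizer of $\Phi$ in the first round, and optimally afterwards, achieves a $(k,m)$-SZB bound.
Now apply Lemma~\ref{lem:lower}.
\end{proof}

\section{Proofs from Section~\ref{sec:properties}}
\label{sec:pfproperties}

Our adversaries label examples as in~\cite{ZC16}. For $\epsilon\in(0,1]$, the
\emph{$\epsilon$-rule} reveals $-1$ if $p_{t,+}>1-\epsilon$, and $+1$ otherwise. A label $-1$ then
adds more than $1-\epsilon$ to both penalties. A label $+1$ adds at least $\epsilon$ to the
nontrivial penalty. Against a deterministic algorithm, the $1$-rule makes every round nontrivial
and every label $-1$ a mistake.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $\mu=0$, and let $\nu$ be uniform on the branches of a mistake tree. Each level contributes
$1/2$ to the cost, so $m\ge\Ldim(\calH)/2$. The inequality $m\le\ELdim(\calH,k)$ follows from
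Theorem~\ref{thm:zc} and Lemma~\ref{lem:lower}.

Assume $m<\infty$ and put $\theta=k/(k+1)$. Simulate RSOA.DK, predict a label $y$ with
$p_{t,y}>\theta$ if there is one, and abstain otherwise. Each mistake of this deterministic
algorithm adds more than $\theta$ to the simulated mistake penalty. So it makes at most $k$
mistakes on any realizable sequence.

In each of its nontrivial rounds, $p_{t,y_t}\le\theta$. This is clear for abstentions. For a
mistake we have $k\ge1$, and so $p_{t,y_t}<1-\theta\le\theta$. Each nontrivial round thus adds at
least $1/(k+1)$ to the simulated nontrivial penalty, and there are at most $(k+1)m$ of them.

Finally, if $k\ge\Ldim(\calH)$, then SOA gives $\ELdim(\calH,k)\le\Ldim(\calH)\le2m$. Otherwise
$k+1\le\Ldim(\calH)\le2m$, and $(k+1)m\le2m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Show the $t$ points once each, using the $1$-rule, to a deterministic algorithm with budget $k$. At
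a $(k+1)$-st label $-1$ the sequence would still be realizable and the budget would be exceeded.
Hence this never happens, and we obtain a realizable sequence with $t$ nontrivial rounds.
Conversely, abstaining on new points and answering repeated points from memory costs at most $t$.

For the randomized bound, on each new point predict $+1$ with probability $k/(k+1)$ and abstain
otherwise. Answer repeated points from memory. The mistake penalty is at most $k$, and the
abstention probabilities sum to at most $t/(k+1)$.
\end{proof}

\section{Proofs from Section~\ref{sec:nonrealizable}}

\subsection{Lower Bounds}

No adversary below repeats an example. A sequence that it produces therefore has $l$-bias exactly
when some hypothesis errs on it at most $l$ times. We use the standard bound
$\sum_{u\le i}\binom tu\le(et/i)^i$ for $t\ge i\ge1$.

\begin{proof}[Proof of Lemma~\ref{lem:finitelb}]
\textbf{Proof of item (a).} Put $k=l+j-1$, $a=\lfloor k/(j-1)\rfloor$ and
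$b=\lfloor(j/e)(n/a)^{1/j}\rfloor$. Since $k\ge j-1$, we have $1\le a\le k$ and
$aj\ge\frac{kj}{2(j-1)}\ge\frac{k+1}2$. If $b<2j$, then $(n/(k+1))^{1/j}<2e$ and the claimed bound
is negative. So assume $b\ge2j$, which gives $ab\ge k+1$.

Let the domain consist of $a$ disjoint blocks of $b$ points. Identify a function with the set on
which it is $-1$. Let $\calH$ consist of the sets of at most $j$ points that lie in one block. Then
$|\calH|\le a(eb/j)^j\le n$.

Every set $T$ of at most $k+1$ points belongs to $\calH^l$. To see this, enlarge $T$ to exactly
$k+1>a(j-1)$ points. Some $j$ of these lie in one block. Their intersection with $T$ is a member of
$\calH$ that omits at most $k+1-j=l$ points of $T$.

Show all $ab$ points using the $1$-rule. As in the proof of Theorem~\ref{thm:sharp}, a
deterministic algorithm with budget $k$ receives at most $k$ labels $-1$. The sequence thus has
$l$-bias, and the number of nontrivial rounds is
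\[ ab\ge\frac{aj}{2e}\Bigl(\frac na\Bigr)^{1/j}\ge\frac{k+1}{4e}\Bigl(\frac n{k+1}\Bigr)^{1/j}. \]

\textbf{Proof of item (b).} We may assume $n^{1/i}\ge e$, as the bound is otherwise negative. Put
$\tau=i-s$ and $t=\lfloor(i/e)n^{1/i}\rfloor\ge i$. On an infinite domain, let $\calH$ consist of
the subsets of size at most $i$ of a fixed set $T$ of $t$ points. Then $|\calH|\le n$. Suppose an
algorithm achieves an $(l+s,m)$-SZB bound on $\calH^l$, with $m<\infty$.

First show new points outside $T$, using the $\frac{\tau}{2(l+i)}$-rule, until $l$ labels $-1$ have
appeared. This stage ends because $m$ is finite, and its mistake penalty is at least $l-\tau/2$.
Then show the points of $T$ using the $\frac\tau{2i}$-rule. At an $i$-th label $-1$ in the second
stage, the sequence would have $l$-bias and mistake penalty greater than $l+i-\tau=l+s$. So this
does not occur, and the whole sequence has $l$-bias. Since $\frac\tau{2i}\le\frac12$, each round of
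the second stage adds at least $\frac\tau{2i}$ to the nontrivial penalty. Hence
$m\ge\frac{\tau t}{2i}\ge\frac{\tau}{4e}n^{1/i}$.
\end{proof}

The main step towards Lemma~\ref{lem:infinitelb} is a way of choosing subspaces that keeps many
hypotheses plausible, whatever the labels turn out to be.

\begin{lemma}
\label{lem:affine}
Let $l,d,i\ge1$ and $K=l+d+i-1$. Let $q\ge4$ be a power of two such that
\[ K\le iq\qquad\text{and}\qquad Y:=64^{-i}\binom Kl q^{1-i}\ge72\,iK. \]
Consider a process that stops once $K$ labels $-1$ or $iq$ labels $+1$ have appeared. Distinct
examples can be chosen adaptively so that, for all choices of labels and at all times including the
last, at least $Y/4$ hypotheses of $\calP_q$ have erred at most $l$ times.
\end{lemma}

\begin{proof}
\textbf{The potential.} Let $r$ be $K$ minus the number of labels $-1$ so far. Call $z\in\F_q^d$
\emph{alive} if it lies in no example labeled $+1$. Let $u(z)$ be $K-l$ minus the number of
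examples labeled $-1$ that contain $z$. With $B_r$ a binomial variable with parameters $r$ and
$1/q$, set
\[ W=\sum_{z\text{ alive}}\Pr[B_r\ge u(z)]. \]
If $z$ is alive, then $h_z$ has erred $(K-r)-(K-l-u(z))=l+u(z)-r$ times. This is at most $l$
whenever the term of $z$ is positive. Each term is at most $1$, so it suffices to maintain
$W\ge Y/4$. Since $K-l=d+i-1$, the initial value satisfies
\[ W_0\ge q^d\Pr[B_K=K-l]=\binom Kl q^{1-i}(1-1/q)^l. \]

\textbf{One round.} Suppose $r\ge1$ and $W>0$. Draw $(a,b)$ uniformly from $\F_q^d\times\F_q$, and
let $E=\{z:\langle a,z\rangle=b\}$. The events $z\in E$ have probability $1/q$ and are pairwise
independent. Let $W^+$ and $W^-$ be the new potential if $E$ is labeled $+1$ and $-1$,
respectively.

The variable $W-W^+$ is nonnegative with mean $W/q$. By Markov's inequality, $W^+<(1-2/q)W$ has
probability less than $1/2$. Next, with $\gamma(z)=\Pr[B_{r-1}=u(z)-1]$,
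\[ W^-=\sum_{z\text{ alive}}\bigl(\Pr[B_{r-1}\ge u(z)]+\gamma(z)I(z\in E)\bigr). \]
This has mean $W$ and variance at most $\sum_{z\text{ alive}}\gamma(z)^2/q$. We have $\gamma(z)=0$
unless $1\le u(z)\le r$. In that range,
\[ \frac{\gamma(z)}q=\frac{u(z)}r\Pr[B_r=u(z)]\qquad\text{and}\qquad
   u(z)\gamma(z)\le\mathbb E[B_{r-1}+1]\le1+\frac rq. \]
So the variance is at most $(1/r+1/q)W$. Put $\delta_r=\sqrt{2/r+2/q}$. By Chebyshev's inequality,
$W^-<W-\delta_r\sqrt W$ has probability at most $1/2$.

Some $E$ avoids both bad events, and the adversary shows an unused copy of it. Since
$W-\delta_r\sqrt W\ge(\sqrt W-\delta_r)^2$ when $\sqrt W\ge\delta_r$, this choice gives
\[ \sqrt{W^+}\ge(1-2/q)^{1/2}\sqrt W\qquad\text{and}\qquad\sqrt{W^-}\ge\sqrt W-\delta_r. \]

\textbf{All rounds.} After any number of such rounds,
\[ \sqrt W\ge(1-2/q)^{iq/2}\sqrt{W_0}-\sum_{r=1}^K\delta_r. \]
For $q\ge4$ we have $(1-2/q)^q\ge1/16$ and $(1-1/q)^q\ge1/4$. As $l\le iq$, the first term is at
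least $\sqrt Y$. The sum is at most
\[ \sqrt2\,\bigl(2\sqrt K+K/\sqrt q\bigr)\le\sqrt{18\,iK}\le\sqrt Y/2. \]
Thus $W\ge Y/4>0$, and the construction can continue until the process stops.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infinitelb}]
To learn $\calP_q$, keep an affine subspace $F$ containing the target point, initially $\F_q^d$.
Predict $-1$ on $E$ exactly when $F\subseteq E$. After a mistake, the target lies in $F\cap E$,
which has smaller dimension. So $\Ldim(\calP_q)\le d$. The class realizes all labelings of the $d$
coordinate hyperplanes, and $\calP_q^l$ realizes all labelings of these together with $l$ copies of
the empty set. This proves the statements about $\Ldim$.

We will use the estimate
\begin{equation}
\label{eq:binom}
\binom Kl=N\prod_{u=1}^{i-1}\frac{l+d+u}{d+u}\ge N\Bigl(\frac{K+1}{d+i}\Bigr)^{i-1},
\end{equation}
as well as $K\ge i$ and $72^i\ge72\,i^2$. Let $C_0=64\cdot72$, so that $c_0\le1/(4C_0)$.

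\textbf{A two-stage adversary.} Let $q$ satisfy the hypotheses of Lemma~\ref{lem:affine}. Fix an
algorithm that achieves a $(k,m)$-SZB bound on $\calP_q^l$. Suppose $\epsilon_1,\epsilon_2$ are
such that $K$ labels $-1$ under the $\epsilon_1$-rule and one under the $\epsilon_2$-rule give this
algorithm a mistake penalty greater than $k$. We claim that
\begin{equation}
\label{eq:twostage}
m\ge\min\{\epsilon_1\,iq,\ \epsilon_2\,(Y/4-1)\}.
\end{equation}
Run the process of Lemma~\ref{lem:affine} with the $\epsilon_1$-rule. If it stops with $iq$ labels
$+1$, the claim holds. Otherwise it stops with $K$ labels $-1$ and a set $Z$ of at least $Y/4$
points whose hypotheses have erred at most $l$ times.

Now show an unused copy of $\{z\}$ for all but one $z\in Z$, using the $\epsilon_2$-rule. If a first
label $-1$ appeared at $\{z\}$, then $h_z$ would have made no error in this stage. The budget would
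then be exceeded on a sequence with $l$-bias. Hence all these labels are $+1$. The omitted point
shows that the whole sequence has $l$-bias, and~\eqref{eq:twostage} follows.

\textbf{Proof of item (a).} For a deterministic algorithm and $k=K$, we may take
$\epsilon_1=\epsilon_2=1$. Let $A=\binom Kl^{1/i}$. By~\eqref{eq:binom},
$iA\ge\rho_i(K+1)^{1-1/i}N^{1/i}$. If $iA<8C_0K$, the claimed bound is negative. Otherwise let $q$
be the power of two in $(A/(2C_0),A/C_0]$. Then $q\ge4K/i\ge4$, and
\[ Y=64^{-i}(A/q)^i\,q\ge72^iq\ge72\,i^2q\ge72\,iK. \]
So~\eqref{eq:twostage} applies, and gives $m\ge iq\ge iA/(2C_0)$.

\textbf{Proof of item (b).} Put $\tau=i-s$, $\epsilon_1=\frac\tau{2K}$ and
$\epsilon_2=\frac\tau{2i}$. These are admissible for $k=l+d+s$, because
$K(1-\epsilon_1)+(1-\epsilon_2)\ge K+1-\tau=k$. Let $X=\rho_iN^{1/i}/(2C_0)$. If $\tau X<4K$, the
claimed bound is negative. Otherwise $X\ge4K/i\ge4$. Let $q$ be the power of two in $[KX/i,2KX/i)$.
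Then $q\ge4$ and $K\le iq$. By~\eqref{eq:binom},
\[ Y\ge64^{-i}N\Bigl(\frac{i}{2(d+i)X}\Bigr)^{i-1}
   \ge128^{-i}\Bigl(\frac{\rho_iN^{1/i}}X\Bigr)^iX=72^iX\ge72\,i^2X\ge72\,iK. \]
So~\eqref{eq:twostage} applies. Both of its terms are at least $\tau X/2$, which is at least
$c_0\rho_i\tau N^{1/i}$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:winnow}]
The weights are integer powers of $\beta$, and are initially at most $1$. In a round with a
mistake, the weights of the wrong experts do not change. The correct experts have total weight less
than $1$, and their weights are multiplied by $\beta$. Each of them had weight at most $1/\beta$,
so it still has weight at most $1$. In other rounds no weight grows. All weights thus stay at most
$1$, which means that $M\le L^*+s$.

The total weight starts at $n\beta^{-s}$, and a mistake raises it by less than $\beta-1$. In a
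round with an abstention, the wrong experts have total weight at least $1$, so the total falls by
at least $1-1/\beta$. The total remains positive. The number of abstentions is therefore at most
\[ \frac{n\beta^{-s}+(\beta-1)M}{1-1/\beta}\le2n\beta^{-s}+\beta M. \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guards}]
Call a round \emph{charged} if $Q$ increases in it. At any time, let $W_i=\sum_h\beta_i^{Q-L_h}$
and $P_i=\ln(1+W_i/n)$. The potential $P_i$ is nonnegative and starts at $\ln2$.

In a charged round, $W_i$ grows by $(\beta_i-1)U_i$, so $P_i$ grows by exactly $\Delta_i$. In other
rounds $P_i$ does not grow. When $\calB$ predicts correctly, $W_i$ falls by $(1-1/\beta_i)U_i$, so
$P_i$ falls by at least $(1-1/\beta_i)U_i/(n+W_i)\ge\Delta_i/\beta_i$. Hence, at all times,
\begin{equation}
\label{eq:pot}
0\le P_i\le\ln2+G_i-\frac1{\beta_i}\sum_{\text{past rounds with $\calB$ correct}}\Delta_i.
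\end{equation}

\textbf{Mistake penalty.} Only charged rounds contribute, so
$\mis=Q-\sum_{\text{charged}}\epsilon$. Let $z=Q-L^*$ at the end of the sequence. Every charged
round is a mistake of $\calB$, so $z\le J$ by Lemma~\ref{lem:winnow}. If $z\le s$, we are done.
Otherwise $z\ge j$.

For $j\le i\le z$, the best expert alone gives $W_i\ge\beta_i^i=6^in$. By~\eqref{eq:pot},
$G_i\ge i\ln6-\ln2\ge i$. Level $i$ takes part in $\epsilon$ in every charged round up to and
including the one in which $G_i$ reaches $i$. It therefore contributes at least $\tau_i$ to
$\sum_{\text{charged}}\epsilon$. Since $\sum_{i=j}^z\tau_i=z-s$, we get
$\mis\le Q-(z-s)=L^*+s$.

\textbf{Nontrivial penalty.} By Lemma~\ref{lem:winnow}, $\calB$ errs or abstains in at most
$3(L^*+J)+2$ rounds. Each remaining round costs at most $\epsilon$. Fix $i$, and consider the
rounds in which $\calB$ is correct and $G_i<i$. At the end of the last of them we still have
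$G_i<i$. By~\eqref{eq:pot}, the sum of $\Delta_i$ over these rounds is at most
$\beta_i(i+\ln2)\le2i\beta_i$. The total contribution of level $i$ to the remaining rounds is thus
at most $2\tau_i\beta_i=12\tau_in^{1/i}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
There is one expert for each $d$-element set $A\subseteq\{1,\ldots,l+d\}$. It keeps a class $V$,
initially $\calH$, and predicts as SOA does for $V$ (or $+1$ if $V$ is empty). At its $r$-th
mistake, on $(x,y)$, it replaces $V$ by $V[(x,y)]$ if $r\in A$, and otherwise skips the update.

Consider the run that updates at exactly those mistakes where $h$ is correct. It keeps $h\in V$,
and each update lowers $\Ldim(V)$. So it has at most $d$ updates and at most $l$ skips. Extend its
pattern to one with exactly $d$ updates and $l$ skips. The corresponding expert reproduces this
run.
\end{proof}

\subsection{Combining the Bounds}

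The randomized upper bound is a sum over levels, while the lower bound uses a single level. The
next lemma shows that they have the same order.

\begin{lemma}
\label{lem:arith}
Let $n\ge2$, $0\le s<J=\lceil\log_2n\rceil$ and $\Lambda=R(n,0,s)$.
\begin{enumerate}[(a)]
\item $J+\sum_{i=j}^J\min\{1,i-s\}\,n^{1/i}=O(\Lambda)$.
\item Some integer $i$ with $j\le i=O(\log n)$ satisfies $(i-s)n^{1/i}=\Omega(\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=\ln n$, $a=j+1$ and $g=a^2/\lambda$. Then $J\le3\lambda$, both $a$ and $g$ are
$O(\lambda)$, and
\[ \Lambda=\Theta\bigl((j-s)n^{1/j}+(1+g)n^{1/a}\bigr). \]

(a) From $e^x\ge x^2/2$ for $x\ge0$ we get $g\,n^{1/a}\ge\lambda/2$, so $J=O(\Lambda)$. The term
$i=j$ is the first term of $\Lambda$. For $a\le i\le2a$ we have
$\lambda/i\le\lambda/a-(i-a)/(2g)$. These terms therefore sum to at most
$n^{1/a}/(1-e^{-1/(2g)})\le(1+2g)n^{1/a}$. The terms with $i>2a$ sum to at most
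\[ J\,n^{1/a}e^{-\lambda/(2a)}\le3\lambda\,n^{1/a}\cdot8a^2/\lambda^2=24\,g\,n^{1/a}. \]

(b) The choice $i=j$ gives the first term of $\Lambda$. For the second, take
$i=a+\lfloor g\rfloor$. Then $i-s\ge1+\lfloor g\rfloor\ge(1+g)/2$. Also
$\lambda/i\ge\lambda/a-\lambda g/a^2=\lambda/a-1$, so $n^{1/i}\ge n^{1/a}/e$. The better of the two
choices proves the claim.
\end{proof}

For the upper bounds below, the learner answers repeated examples from memory, at no cost, and
passes only first occurrences to the experts. Under $l$-bias, some $h\in\calH$ errs at most $l$
times on the resulting subsequence. Theorems~\ref{thm:zc} and~\ref{thm:opt} turn guarantees of
algorithms into bounds on the two dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\textbf{Upper bounds.} Use the hypotheses as experts, with repetitions if $|\calH|<n$, so that
$L^*\le l$. For $s\ge J$, the algorithm $\calB$ gives $O(l+\log n)$. Let $s<J$. The randomized
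bound follows from Lemmas~\ref{lem:guards} and~\ref{lem:arith}(a).

For integer $s=j-1$, apply Lemma~\ref{lem:winnow} with $\beta=\max\{2,(n/(l+j))^{1/j}\}$. Then
$M\le l+s$ and $n\beta^{-s}\le\beta(l+j)$. So there are at most $4\beta(l+j)$ nontrivial rounds.
This is $O(D(n,l,s))$, because $j\le2j^{1-1/j}$.

\textbf{Lower bounds.} On an infinite domain, let $\calH$ consist of all labelings of
$\lfloor\log_2n\rfloor$ fixed points, extended by $+1$. Then
$\Ldim(\calH^l)\ge l+\lfloor\log_2n\rfloor$. By Theorem~\ref{thm:compare}, both suprema are
$\Omega(l+\log n)$ at every budget. This settles $s\ge J$. For $s<J$, it absorbs the subtracted
terms in Lemma~\ref{lem:finitelb}, since the $i$ and $j$ that we use are $O(\log n)$.

The randomized bound now follows from Lemmas~\ref{lem:finitelb}(b) and~\ref{lem:arith}(b). The
deterministic bound follows from Lemma~\ref{lem:finitelb}(a) if $j\ge2$. If $j=1$, it follows from
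the randomized bound, since $D(n,l,0)=l+n\le R(n,l,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Lemma~\ref{lem:convert} provides $N$ experts with $L^*\le l+d$. The upper bounds follow as in the
previous proof, with $(N,l+d)$ in place of $(n,l)$. Since $l+d\le N\le2^{l+d}$, they are $O(l+d)$
for $s\ge\lceil\log_2N\rceil$. For $s=0$, the deterministic bound is $O(N)$, and it applies to both
suprema.

Both suprema are at least $(l+d)/2$, by Lemma~\ref{lem:infinitelb} and Theorem~\ref{thm:compare}.
This absorbs the term $4K$ in Lemma~\ref{lem:infinitelb} whenever $i=O(\log N)$. For $i\ge j$ we
have $\rho_i\ge i/(d+i)\ge1/(1+d/j)$. Part (a) of that lemma with $i=j$ gives the deterministic
lower bound. Part (b), with the $i$ of Lemma~\ref{lem:arith}(b) for $n=N$, gives the randomized
one. For $s=0$, part (b) with $i=1$ gives $\Omega(N)$ for both suprema, because $\rho_1=1$.
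\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
We have $N=\Theta_d(l^d)$. If $j>\lceil\log_2N\rceil$, then $l^{1/j}\le N^{1/j}\le2$, so both
expressions are $\Theta_d(l)$, as are both suprema. Otherwise $j\le l+d$, and so
$D(N,l+d,j-1)=\Theta_d(l^{1+(d-1)/j})$. Also
\[ R(N,l+d,j-1)=\Theta\bigl(l+d+(1+j^2/\ln N)N^{1/j}\bigr). \]
The last term is $\Theta_d(l^{d/j})$ if $j\le d$. If $j>d$, it is $O(N^{1/(d+1)}\log N)=O_d(l)$.
\end{proof}

\end{document}
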